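# How Parallel Is Linear Thompson Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

How often does Thompson Sampling have to update its posterior? We answer this question for linear contextual bandits in dimension $d$ with i.i.d. action sets of size $N$. Up to factors polylogarithmic in the horizon $T$, we show that $\min\{\log N,\,d^{1/3}\}$ batches are necessary and sufficient to keep the regret bound of the fully sequential algorithm. Earlier batching rules use $O(N\log T)$ or $O(d\log T)$ batches. Our rule ends a batch when an estimate of its regret, computed without rewards, reaches a threshold. Our lower bound holds for every batching rule and every scaling of the posterior. We also prove that dynamic batching beats static batching by a polynomial factor: for unrestricted $N$, the best static schedule with nondecreasing batch lengths uses $\tilde\Theta(\sqrt d)$ batches.

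## 1 Introduction

Thompson Sampling (TS) is easy to run in parallel. Once a posterior has been broadcast, any number of workers can sample from it and act on their samples independently. The expensive step is collecting the outcomes and broadcasting a new posterior, which may mean waiting for a cohort of patients or retraining a deployed model. The number of such updates, or *batches*, measures how sequential the algorithm really is.

Karbasi, Mirrokni and Shadravan (2021) asked how small this number can be without harming the regret. They end a batch whenever the play count of an arm doubles, which gives $O(N\log T)$ batches for $N$ arms. In linear models one can instead wait for the determinant of the Gram matrix to double, which gives $O(d\log T)$ batches. Both rules aim to keep the stale posterior close to the up-to-date one, and so both pay separately for each arm or direction.

We determine the number of batches that linear TS needs when action sets are drawn i.i.d. from an arbitrary unknown distribution. This includes every linear bandit with a fixed action set. Below, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log T$ only.

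- We give a dynamic rule under which TS keeps its sequential regret bound $\tilde O(d\sqrt{T\min\{d,\log N\}})$ with $\tilde O(\min\{\log N,d^{1/3}\})$ batches (Theorem 4.1).
- We prove a matching lower bound (Theorem 5.1). With fewer batches the regret can be linear in $T$, whatever the batching rule and however the posterior is inflated. In the main regime the two bounds differ by a single factor of $\log T$.
- For unrestricted $N$, we show that $\tilde\Theta(\sqrt d)$ static batches of nondecreasing length are necessary and sufficient (Theorems 6.1 and 6.2). Karbasi et al. observed an advantage of dynamic over static batches in experiments. In the worst case this advantage is a factor of $\tilde\Theta(d^{1/6})$.

Our analysis lets the posterior become very stale. It tracks how much a posterior sample overestimates the optimal reward on average. A batch that incurs excess regret while learning about $k$ directions must reduce this overestimate by a fraction $\tilde\Omega(1/\sqrt k)$. There are only $\tilde O(d)$ directions to learn in total, and balancing these two facts gives the exponent $1/3$.

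## 2 Related Work

Agrawal and Goyal (2013) proved the sequential regret bound above for linear TS with an inflated posterior. Abeille and Lazaric (2017) recast the analysis in terms of the convex optimal-value function, a view that we adopt. Inflation cannot be dropped in general (Hamidi and Bayati, 2020), although it can be for smooth and strongly convex action sets (Abeille et al., 2025).

The closest work is Karbasi et al. (2021), whose batch model we use. The idea of ending a batch according to an estimate of its regret is theirs; we replace their play counts by a different estimate. Remark 4.3 shows that their contextual guarantee fails for adversarial contexts. Kalkanlı and Özgür (2021) and Karpov and Zhang (2021) study batch TS for multi-armed bandits. Determinant doubling is due to Abbasi-Yadkori et al. (2011), and Abbasi-Yadkori and Szepesvári (2015) combined it with posterior sampling. For adversarial contexts, about $d\log T$ updates are necessary (Ruan et al., 2021). For i.i.d. contexts, we know of no earlier batch bound for linear TS that is sublinear in $\min\{N,d\}$, and of no lower bound that grows with $N$ or $d$.

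Our lower bounds are specific to TS. Algorithms based on elimination and experimental design need only $O(\log\log T)$ batches (Gao et al., 2019; Ruan et al., 2021; Zhang et al., 2021). Other methods delay the rewards but update the covariance after every action (Desautels et al., 2014; Yu and Oh, 2026; Gopalan, 2026). They select the actions of a batch one after another, whereas TS draws them independently.

Several of our tools have precedents. Hessians of Gaussian-smoothed value functions appear in the analysis of perturbed-leader methods (Abernethy et al., 2014). Gopalan (2026) uses essentially our potential function to analyze a minimax-optimal sampling algorithm with sequential covariance updates. Lemma A.3 is a version of the Hessian stability lemma of Jambulapati et al. (2024), which concerns shifts of the mean. The additional ingredient we need is stability under shrinking the covariance (Lemma A.4). The construction in Theorem 5.1, where each block hides the next, follows the lower bounds for parallel convex optimization (Nemirovski, 1994; Bubeck et al., 2019). Its blocks are random polytopes like those of Nazarov (2003).

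## 3 Preliminaries and Problem Formulation

We write $L=\log T$ and assume $T\ge\max\{d,3\}$ and $2\le N\le\infty$. The letters $c,C$ denote positive universal constants that may change from line to line, and $g$ denotes a standard Gaussian vector.

**Contextual Linear Bandit.** The unknown parameter $\mu\in\mathbb R^d$ satisfies $\|\mu\|\le1$. In round $t$ the learner sees a nonempty compact subset $\mathcal A_t$ of the unit ball with at most $N$ elements. This set is drawn from a fixed unknown distribution, independently of the past. The learner plays $x_t\in\mathcal A_t$ and earns $r_t=\langle x_t,\mu\rangle+\eta_t$. Given the past and the draws of round $t$, the noise $\eta_t$ is centered and $1$-sub-Gaussian. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}\langle x,\mu\rangle-\langle x_t,\mu\rangle\Big).$$

**Batch Thompson Sampling.** Let $0=t_0<t_1<\dots<t_M=T$. Batch $l$ consists of the rounds in $(t_{l-1},t_l]$ and has length $b_l$. For $l\le M+1$ put
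$$V_l=I+\sum_{t\le t_{l-1}}x_tx_t^\top,\qquad \hat\mu_l=V_l^{-1}\sum_{t\le t_{l-1}}r_tx_t .$$
In each round of batch $l$, TS with *temperature* $v$ draws a fresh standard Gaussian $g_t$ and plays
$$x_t=\arg\max_{x\in\mathcal A_t}\langle x,\tilde\mu_t\rangle,\qquad \tilde\mu_t=\hat\mu_l+vV_l^{-1/2}g_t. \tag{1}$$
Ties are broken by a fixed measurable rule. With batches of length one, this is the algorithm of Agrawal and Goyal (2013). Unless stated otherwise, $v=9\sqrt d\,L$. Our regret benchmark is
$$R=v\sqrt{dDTL}=9d\sqrt{DT}\,L^{3/2},\qquad D=\min\{d,\log N\}.$$

**Static and Dynamic Batches.** A *dynamic* rule decides after each round, from what it has seen, whether to end the batch. A *static* schedule fixes the $t_l$ in advance as functions of $(d,N,T)$. It is *monotone* if $b_1\le\dots\le b_{M-1}$. Schedules with equal, geometrically growing or doubly exponentially growing batch lengths are monotone.

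## 4 Thompson Sampling with Dynamic Batches

In batch $l$, let $\hat x_t$ maximize $\langle x,\hat\mu_l\rangle$ over $\mathcal A_t$, and define
$$q_t=\langle x_t-\hat x_t,\ \tilde\mu_t-\hat\mu_l\rangle .$$
This is the regret of $x_t$ under $\hat\mu_l$ plus the regret of $\hat x_t$ under $\tilde\mu_t$. It is therefore nonnegative, and it uses no reward from the current batch. Algorithm 1 ends a batch when these estimates add up to
$$\tau=R/m,\qquad\text{where}\quad m=L^2+L\min\{\log N,(dL)^{1/3}\}.$$

> **Algorithm 1: Batch Thompson Sampling with a Regret Budget**
>
> 1. **Initialize:** $l\leftarrow1$, $V_1\leftarrow I$, $\hat\mu_1\leftarrow0$, $\mathrm{total}\leftarrow0$.
> 2. **For** $t=1,\dots,T$:
>    - Observe $\mathcal A_t$ and select $x_t$ by (1).
>    - Set $\mathrm{total}\leftarrow\mathrm{total}+q_t$.
>    - **If** $\mathrm{total}\ge\tau$ or $t=T$: collect the rewards of the batch, compute $V_{l+1}$ and $\hat\mu_{l+1}$, and set $l\leftarrow l+1$, $\mathrm{total}\leftarrow0$.

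Each round takes two linear optimizations. The rounds of a batch interact only through one scalar counter.

**Theorem 4.1.** *Algorithm 1 has regret*
$$\mathcal R(T)=O\big(d\sqrt{T\min\{d,\log N\}}\,\log^{3/2}T\big).$$
*Both in expectation and with probability at least $1-3/T$, its number of batches is*
$$O\big(\log^2T+\log T\cdot\min\{\log N,(d\log T)^{1/3}\}\big).$$

Appendix A contains the proof, which we outline here. Let $W_l$ be the expected gain in optimal value when $\mu$ is perturbed by $vV_l^{-1/2}g$, and let $\kappa_l=\log(\det V_{l+1}/\det V_l)$. Either the regret of batch $l$ can be charged to the information it collects, as in the sequential analysis, or $W_l$ falls by a fraction of about $1/\min\{\sqrt{\kappa_l},\log N\}$. Over the batches of the second kind, up to logarithms,
$$\sum_l\kappa_l^{-1/2}\lesssim1\qquad\text{and}\qquad\sum_l\kappa_l\lesssim d.$$
These two inequalities leave room for only about $d^{1/3}$ such batches.

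**Remark 4.2.** Our temperature is larger than that of Agrawal and Goyal (2013) by a factor of order $\sqrt{\log T}$. The bound on the number of batches can be made deterministic by making no further updates once it is reached. This adds at most $6$ to the regret.

**Remark 4.3.** Theorem 6.1 of Karbasi et al. (2021) asserts regret $\tilde O(d^{3/2}\sqrt T)$ for count doubling with adversarial contexts. This is not correct as stated. Take $d=N=2$, $\mu=e_2$, and $T$ a power of two. Offer $\pm e_1$ up to round $0.6T$ and $\pm e_2$ afterwards, assigning the two arm labels by a fresh coin flip in every round. The label played is then a fair coin. With high probability both counts stay in $(T/4,T/2)$ throughout $[0.6T,0.9T]$, so no batch ends in this interval. The second coordinate keeps its symmetric prior, and the regret is $\Omega(T)$.

## 5 A Lower Bound for Every Batching Rule

In this section the temperature in (1) may be any $v_t>0$, depending on the history and even on $g_t$. This covers all inflation schedules and all rotation-invariant perturbations without an atom at zero.

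**Theorem 5.1.** *There is a universal constant $C$ with the following property. Let $M\ge1$, $T\ge d\ge CML$ and $N\ge T^C$. There are a fixed set of at most $N$ actions and a parameter $\mu$ on which every batch TS policy that uses at most $M$ batches with probability at least $1/2$ has*
$$\mathcal R(T)\ge\frac T4\exp\Big(-CM\Big(\frac{L}{\log N}+\sqrt{\frac{ML}{d}}\Big)\Big).$$

See Appendix B for the proof. The action set consists of $M$ orthogonal blocks of actions with zero reward and slowly decreasing lengths, followed by one rewarding action. The best sampled score in an unexplored block is sharply concentrated. Each such block therefore hides all later ones until the posterior is updated.

The regret is $\Omega(T)$ when $M\le c\min\{(\log N)/L,(d/L)^{1/3}\}$. Taking $M=\lfloor c\min\{\log N,(dL)^{1/3}\}\rfloor$ gives the following.

**Corollary 5.2.** *Let $N\ge T^C$ and $d^7\le T\le e^{\sqrt d}$. Every batch TS policy with at most $c\min\{\log N,(d\log T)^{1/3}\}$ batches has worst-case regret at least $T^{0.95}/4$.*

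In this range $R=\tilde O(T^{5/7})$, and Algorithm 1 uses only $O(\log T)$ times as many batches. If $N<T^C$ or $T>e^{\sqrt d}$, the bound of Theorem 4.1 is itself polylogarithmic in $T$. Hence the batch complexity of linear TS is $\tilde\Theta(\min\{\log N,d^{1/3}\})$ for all $T\ge d^7$.

## 6 Thompson Sampling with Static Batches

The inequalities behind Theorem 4.1 also apply to slowly growing static schedules.

**Theorem 6.1.** *Let $\Gamma=36L+\min\{\sqrt{18dL},4\log N\}$ and $b_l=\lceil(1+\frac1{440\Gamma})^{l-1}\rceil$, with the last batch cut off at $T$. On this monotone schedule, TS has regret $O(R)$ and uses $O(\Gamma L)=\tilde O(\min\{\log N,\sqrt d\})$ batches.*

Appendix C.1 proves this bound. It is optimal up to logarithms when $\log N\le d^{1/3}$. For large action sets it is worse than Theorem 4.1, and the next theorem shows that the loss is unavoidable.

**Theorem 6.2.** *There are universal constants $c,C$ with the following property. Let $N=\infty$, $T\ge d^C$ and $K\ge1$. If TS on a monotone static schedule with $M$ batches has regret at most $Kd^{3/2}\sqrt T$ on every instance, then*
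$$M\ge c\sqrt d\,/\,(K\log T)^C .$$

The proof, in Appendix C.2, builds an instance whose posterior contracts abruptly at a late time. The contraction exposes actions whose regret is about $\sqrt d$ times the usual per-round level. A static schedule must keep playing them until the end of the batch, whereas Algorithm 1 would exhaust its budget and update.

## 7 Conclusion

Linear Thompson Sampling with i.i.d. contexts needs $\tilde\Theta(\min\{\log N,d^{1/3}\})$ posterior updates. For unrestricted action sets, monotone static schedules raise this number to $\tilde\Theta(\sqrt d)$. We leave open the remaining factor of $\log T$, and whether non-monotone static schedules can do better than $\sqrt d$.

# Appendices

## A Thompson Sampling with Dynamic Batches

Sections A.1–A.3 apply to every batching rule.

### A.1 Notations and Definitions

Set $n=9L$ and $\zeta=e^{-n}v\sqrt d$, so that $\zeta\le T^{-5}$. Let $\varphi_S$ be the density of $\mathcal N(0,S)$.

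**Definition A.1.** Let $J(\theta)=\mathbb E\max_{x\in\mathcal A_1}\langle x,\theta\rangle$, a convex $1$-Lipschitz function. The potential of batch $l$ is
$$W_l=\mathbb E_g\,J(\mu+vV_l^{-1/2}g)-J(\mu).$$
Since $V_l^{-1}$ decreases in the semidefinite order, Jensen's inequality gives $W_1\ge W_2\ge\dots\ge W_{M+1}\ge0$.

**Definition A.2.** Consider one round played by (1) with $(V_l,\hat\mu_l)$ held fixed. Let $\Delta_l$, $\rho_l$ and $\Sigma_l$ be the means of its regret, of $q_t$, and of $x_tx_t^\top$, respectively. Also let
$$u_l=V_l^{1/2}(\hat\mu_l-\mu)/v,\qquad\kappa_l=\log(\det V_{l+1}/\det V_l).$$

We use three standard facts. The last two are Lemma 11 and Theorem 2 of Abbasi-Yadkori et al. (2011).

**(F1)** If $Y$ is a subset of the unit ball with at most $N$ points, then $\mathbb E\sup_{y\in Y}\langle y,g\rangle^4\le CD^2$. In particular, $W_1\le Cv\sqrt D$ and $\mathbb Eq_t^4\le Cv^4D^2$.

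**(F2)** We have $\sum_l\kappa_l=\log\det V_{M+1}\le2dL$. Moreover, $\sum_tx_t^\top U_t^{-1}x_t\le4dL$, where $U_t=I+\sum_{s<t}x_sx_s^\top$.

**(F3)** With probability at least $1-1/T$, for all $l$,
$$\|V_l^{1/2}(\hat\mu_l-\mu)\|\le1+\sqrt{\log\det V_l+2L}\le3\sqrt{dL},$$
and hence $\|u_l\|^2\le1/n$.

### A.2 Stability of Smoothed Hessians

Let $F:\mathbb R^d\to\mathbb R$ be convex and $v$-Lipschitz. If $N<\infty$, assume also that $F$ is an average of functions, each a maximum of at most $N$ affine functions with slopes of norm at most $v$. For $S\succ0$ define
$$F_S(a)=\mathbb EF(a+S^{1/2}g),\qquad H(a,S)=\nabla^2F_S(a).$$
The distributional Hessian $\nu$ of $F$ is a measure with positive semidefinite values (Evans and Gariepy, 1992, §6.3). Integration by parts gives
$$H(a,S)=\int\varphi_S(z-a)\,\nu(dz)=\mathbb E\big[\nabla F(a+S^{1/2}g)\,(S^{-1/2}g)^\top\big]. \tag{2}$$
In particular, $\operatorname{tr}H(a,S)\le v\sqrt d$ whenever $S\succeq I$.

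Let $p,p'$ be Gaussian densities. Considering separately the cases $p\le e^2p'$ and $p>e^2p'$ gives
$$p\le e^2p'+e^{-2n}\,p^{n+1}/p'^{\,n}.$$
Suppose that $p^{n+1}/p'^{\,n}$ equals $Z$ times a Gaussian density with covariance $\succeq I$, where $Z\le e^n$. For $0\preceq B\preceq I$, integrating against the nonnegative measure $\operatorname{tr}(B\nu)$ then yields
$$\int p\,d\operatorname{tr}(B\nu)\le e^2\int p'\,d\operatorname{tr}(B\nu)+\zeta. \tag{3}$$

**Lemma A.3.** *If $0\preceq B\preceq I$ and $\|a-a'\|^2\le1/n$, then*
$$\operatorname{tr}(BH(a,I))\le e^2\operatorname{tr}(BH(a',I))+\zeta.$$

*Proof.* Take $p=\varphi_I(\cdot-a)$ and $p'=\varphi_I(\cdot-a')$. Completing the square gives $p^{n+1}/p'^{\,n}=Z\varphi_I(\cdot-a-n(a-a'))$, with $\log Z=n(n+1)\|a-a'\|^2/2\le n$. Now apply (3). ∎

**Lemma A.4.** *Let $0\preceq B\preceq I$ and $\gamma(B)=4n+\min\{\sqrt{2n}\,\|B\|_F,\,4\log N\}$. For $0<s\le1/\gamma(B)$,*
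$$\operatorname{tr}(BH(0,I))\le e^2\operatorname{tr}(BH(0,I-sB))+\zeta .$$

*Proof.* Write $S=I-sB$. There are two cases, according to which term attains the minimum.

*Case 1: $\gamma(B)=4n+\sqrt{2n}\|B\|_F$.* Let $\beta_i$ be the eigenvalues of $sB$, so that $(n+1)\beta_i\le1/2$. Then $\varphi_I^{n+1}/\varphi_S^n=Z\varphi_{S'}$, where $S'$ has eigenvalues $(1-\beta_i)/(1-(n+1)\beta_i)\ge1$ and
$$Z=\prod_i(1-\beta_i)^{(n+1)/2}\,(1-(n+1)\beta_i)^{-1/2}.$$
On $[0,1/2]$ we have $y\le-\log(1-y)\le y+y^2$. Hence $\log Z\le\frac12(n+1)^2s^2\|B\|_F^2\le n$, and (3) applies.

*Case 2: $\gamma(B)=4n+4\log N$.* Since $H$ is linear in $F$, we may assume that $F$ is a single maximum of at most $N$ affine functions. Consider its full-dimensional cells of linearity. Let $y_i$ be their slopes and $K_{ij}$ their pairwise intersections, each a convex subset of a hyperplane. The gradient jumps by $y_i-y_j$ across $K_{ij}$. Writing $dz$ for $(d-1)$-dimensional surface measure, we therefore have
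$$\operatorname{tr}(BH(0,S))=\sum_{i<j}\omega_{ij}\int_{K_{ij}}\varphi_S(z)\,dz,\qquad \omega_{ij}=\frac{(y_i-y_j)^\top B(y_i-y_j)}{\|y_i-y_j\|}\in[0,2v].$$
The same formula holds with $I$ in place of $S$.

Fix $K=K_{ij}$ of positive measure, and let $G(w)=\int_K\varphi_S(z-w)\,dz$. This function has three properties.

- We have $G\le1$. Indeed, the integral over the whole hyperplane is a value of a one-dimensional Gaussian density with variance at least $1/2$.
- The function $\log G$ is concave, by Prékopa's theorem that marginals of log-concave functions are log-concave.
- The function $\log G(w)+\frac12w^\top S^{-1}w=\log\int_Ke^{z^\top S^{-1}w}\varphi_S(z)\,dz$ is convex.

Let $\xi=\nabla\log G(0)$. The first and third properties give, for all $w$,
$$0\ge\log G(w)\ge\log G(0)+\langle\xi,w\rangle-\frac{\|w\|^2}{2(1-s)}.$$
Taking $w=(1-s)\xi$ shows that $\|\xi\|^2\le4\log(1/G(0))$. Now let $w\sim\mathcal N(0,sB)$. By the second property,
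$$\int_K\varphi_I=\mathbb E\,G(w)\le G(0)\,\mathbb Ee^{\langle\xi,w\rangle}\le G(0)e^{s\|\xi\|^2/2}\le G(0)^{1-2s}\le e\,G(0)+e^{1-1/(2s)}.$$
For the last step, consider whether $G(0)\ge e^{-1/(2s)}$. Summing over the pairs $i<j$, the total additive error is at most $N^2ve^{1-1/(2s)}\le ve^{1-2n}\le\zeta$. ∎

### A.3 The Effect of One Batch

For batch $l$, we apply Section A.2 to
$$F(z)=J(\mu+vV_l^{-1/2}z)-J(\mu).$$
Define
$$A_l=V_l^{1/2}V_{l+1}^{-1}V_l^{1/2},\qquad B_l=I-A_l,\qquad\gamma_l=\gamma(B_l),\qquad\varepsilon_l=\operatorname{tr}(A_lH(u_l,I))\ge0 .$$
Then $W_l=F_I(0)$ and $W_{l+1}=F_{A_l}(0)$. Since $0\prec A_l\preceq I$ and $1-y\le\log(1/y)$, we have $\|B_l\|_F^2\le\operatorname{tr}B_l\le\min\{\kappa_l,d\}$. Thus
$$\gamma_l\le36L+\min\{\sqrt{18L\kappa_l},\ \sqrt{18dL},\ 4\log N\}. \tag{4}$$

In this subsection we hold $V_l$, $V_{l+1}$ and $\hat\mu_l$ fixed. Unless conditioning is shown, expectations refer to a fresh round $(\mathcal A,g,\tilde\mu,x)$ played by (1), so that $\tilde\mu=\mu+vV_l^{-1/2}(u_l+g)$. The vector $\mathbb E[x\mid g]$ is a subgradient of $J$ at $\tilde\mu$, and $J$ is differentiable almost everywhere. Together with (2), this gives
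$$\nabla F_I(u_l)=vV_l^{-1/2}\,\mathbb Ex,\qquad H(u_l,I)=v\,\mathbb E[V_l^{-1/2}xg^\top]. \tag{5}$$
The greedy action does not depend on $g$, so
$$\rho_l=\mathbb E\langle x,\tilde\mu-\hat\mu_l\rangle=\operatorname{tr}H(u_l,I).$$

**Lemma A.5.** *If $\|u_l\|^2\le1/n$, then*
$$\Delta_l+W_l\le2\rho_l+\zeta, \tag{6}$$
$$\rho_l\le\varepsilon_l+110\,\gamma_l\,(W_l-W_{l+1})+9\zeta. \tag{7}$$

*Proof.* Write $u=u_l$ and $B=B_l$. Decomposing $\mu=\tilde\mu-(\tilde\mu-\hat\mu_l)-(\hat\mu_l-\mu)$ and using (5), we get
$$\mathbb E\langle x,\mu\rangle=J(\mu)+F_I(u)-\rho_l-\langle\nabla F_I(u),u\rangle .$$
By Taylor's theorem, for some $a$ on the segment from $0$ to $u$,
$$\Delta_l+W_l-\rho_l=F_I(0)-F_I(u)+\langle\nabla F_I(u),u\rangle=\tfrac12u^\top H(a,I)u .$$
By Lemma A.3, the right side is at most $(e^2\rho_l+\zeta)/(2n)$. This proves (6).

For (7), the heat equation gives
$$W_l-W_{l+1}=\frac12\int_0^1\operatorname{tr}(BH(0,I-sB))\,ds .$$
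The integrand is nonnegative. For $s\le1/\gamma_l$, Lemmas A.3 and A.4 show that it is at least
$$e^{-4}\big(\operatorname{tr}(BH(u,I))-9\zeta\big)=e^{-4}(\rho_l-\varepsilon_l-9\zeta).$$
Since $2e^4<110$, inequality (7) follows. ∎

**Lemma A.6.** *With probability at least $1-1/T$, we have $\sum_lb_l\varepsilon_l\le CR$.*

*Proof.* Put $y=V_l^{-1/2}x$, so that $\varepsilon_l=v\,\mathbb E\langle g,A_ly\rangle$ by (5). Given $\mathcal A$, the vector $A_ly$ has at most $N$ possible directions. Also $\|A_ly\|^2\le y^\top A_ly=x^\top V_{l+1}^{-1}x$. By Cauchy–Schwarz and (F1),
$$\varepsilon_l^2\le Cv^2D\operatorname{tr}(\Sigma_lV_{l+1}^{-1}).$$

Let $Z_t=x_t^\top U_t^{-1}x_t\in[0,1]$, and let $\bar Z_t$ be its mean given the rounds before $t$. If $t$ belongs to batch $l$, then $U_t\preceq V_{l+1}$, so $\bar Z_t\ge\operatorname{tr}(\Sigma_lV_{l+1}^{-1})$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar Z_s/2-Z_s)$ is a supermartingale. By Markov's inequality and (F2), with probability at least $1-1/T$,
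$$\sum_t\bar Z_t\le2\sum_tZ_t+2L\le10dL .$$
On this event, $\sum_lb_l\varepsilon_l\le(T\sum_lb_l\varepsilon_l^2)^{1/2}\le Cv\sqrt{dDTL}=CR$. ∎

Let $\mathcal E$ be the intersection of the events in (F3) and Lemma A.6. Its probability is at least $1-2/T$.

### A.4 Proof of Theorem 4.1

We sort the batches into three kinds and count each kind.

**Contracting batches.** Call batch $l$ *contracting* if $\rho_l>2\varepsilon_l+1/T$. On $\mathcal E$, inequalities (7) and (6) show that such a batch satisfies
$$110\gamma_l(W_l-W_{l+1})\ge\frac{\rho_l}2+\frac1{2T}-9\zeta\ge\frac14\Big(W_l+\frac1T\Big).$$
It therefore lowers $\log(W_l+1/T)$ by at least $1/(440\gamma_l)$. No batch raises this quantity, so
$$\sum_{l\text{ contracting}}1/\gamma_l\le440\log(1+TW_1)\le CL .$$
Suppose there are $k\ge1$ contracting batches. By (F2), at least half of them have $\kappa_l\le4dL/k$. Applying (4) to those batches gives
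$$k\le CL\big(L+\min\{L\sqrt{d/k},\ \log N\}\big).$$
Hence $k\le C(L^2+\min\{d^{1/3}L^{4/3},L\log N\})=Cm$.

**Early batches.** Call batch $l$ *early* if it is not the last batch and $b_l\rho_l\le\tau/2$. For this to happen, the first $\lfloor\tau/(2\rho_l)\rfloor$ draws of $q_t$ under $(V_l,\hat\mu_l)$ must sum to at least $\tau$. These draws are nonnegative with mean $\rho_l$. By Markov's inequality, batch $l$ is early with probability at most $1/2$ given the preceding batches. If $\rho_l=0$, this probability is zero.

**Remaining batches.** Every other batch, except possibly the last, satisfies
$$\tau/2<b_l\rho_l\le2b_l\varepsilon_l+b_l/T.$$
On $\mathcal E$ the right sides sum to at most $CR$, so there are at most $CR/\tau=Cm$ such batches.

**Number of batches.** We have shown that on $\mathcal E$ at most $m_0=\lceil Cm\rceil$ batches are not early, and we may assume $m_0\ge2L$. If $\mathcal E$ holds and $M>4m_0$, then at least $3m_0$ of the first $4m_0$ batches are early. By the Azuma–Hoeffding inequality, the latter event has probability at most $e^{-m_0/2}\le1/T$. Thus $\Pr(M>4m_0)\le3/T$. Since $M\le T$, we also get $\mathbb EM\le4m_0+3$.

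**Regret.** The batch containing round $t$ is determined before that round. Hence $\mathcal R(T)=\mathbb E\sum_lb_l\Delta_l$ and $\mathbb E\sum_lb_l\rho_l=\mathbb E\sum_tq_t$. Using (6) on the event in (F3), and $\Delta_l\le2$ outside it, we obtain
$$\mathcal R(T)\le2\,\mathbb E\sum_tq_t+3 .$$
Within a batch, all the $q_t$ but the last sum to less than $\tau$. The $M$ last terms sum to at most $M^{3/4}(\sum_tq_t^4)^{1/4}$. By Hölder's inequality and (F1),
$$\mathbb E\sum_tq_t\le\tau\,\mathbb EM+C(\mathbb EM)^{3/4}T^{1/4}v\sqrt D\le CR,$$
where we used $m\le2d^{1/3}L^2$ and $L\le4T^{1/4}$. ∎

## B A Lower Bound for Every Batching Rule

Let $k=\lfloor(d-1)/M\rfloor$, $p=\lfloor\min\{\sqrt N,e^k\}\rfloor$ and $\Lambda=\log p$. If the constant in Theorem 5.1 is large enough, then $300L\le\Lambda\le k\le T$ and $Mp+1\le N$.

**Lemma B.1.** *There are a set $Y$ of $p$ points in the unit ball of $\mathbb R^k$ and numbers $a\ge\sqrt{8L}$ and $0<\epsilon\le C(L/\Lambda+\sqrt{L/k})$ such that*
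$$\Pr\Big(a\le\max_{y\in Y}\langle y,g\rangle<e^{\epsilon}a\Big)\ge1-8T^{-4}.$$

*Proof.* Draw independent standard Gaussian vectors $y_1,\dots,y_p$. Given $g$, the variables $\xi_i=\langle y_i,g\rangle/\|g\|$ are i.i.d. standard normal.

A union bound gives $\Pr(\max_i\xi_i\ge\sqrt{2\Lambda+8L})\le T^{-4}$. For $s=\sqrt{2\Lambda-8L}\in[1,\sqrt{2T}]$, the estimate $\Pr(\xi_1\ge s)\ge e^{-s^2/2}/(6s)$ gives
$$\Pr(\max_i\xi_i<s)\le\exp(-T^4/(6s))\le T^{-4}.$$
By Gaussian concentration, $|\|g\|-\sqrt k|\le\sqrt{8L}+1$ except with probability $2T^{-4}$. So, except with probability $4T^{-4}$, the quantity $\max_i\langle y_i,g\rangle/(3\sqrt k)$ lies in $[a_-,a_+)$, where
$$a_\pm=\frac13\Big(1\pm\frac{\sqrt{8L}+1}{\sqrt k}\Big)\sqrt{2\Lambda\pm8L}.$$

By Markov's inequality, with probability at least $1/2$ over the $y_i$, the failure probability over $g$ is at most $8T^{-4}$. Also $\Pr(\max_i\|y_i\|>3\sqrt k)\le pe^{-2k}<1/2$. Fix vectors $y_i$ that meet both requirements. Take $Y=\{y_i/(3\sqrt k)\}$, $\epsilon=\log(a_+/a_-)$ and $a=a_-\ge\sqrt\Lambda/6\ge\sqrt{8L}$. ∎

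**Proof of Theorem 5.1.** Choose mutually orthogonal $k$-dimensional subspaces $E_1,\dots,E_M$, and a unit vector $e_0$ orthogonal to all of them. Let $Y_j$ be a copy of $Y$ in $E_j$. Set $\mu=e_0$ and
$$\mathcal A=\bigcup_{j=1}^Me^{-j\epsilon}Y_j\ \cup\ \{e^{-(M+1)\epsilon}e_0\}.$$
With probability at least $1-T(8M+1)T^{-4}\ge3/4$, all $t\le T$ and $j\le M$ satisfy
$$a\le\max_{y\in Y_j}\langle y,g_t\rangle<e^\epsilon a\qquad\text{and}\qquad\langle e_0,g_t\rangle\le a .$$

On this event, we show by induction that batch $l\le M$ plays only actions from $E_1,\dots,E_l$. By the induction hypothesis, $V_l$ acts as the identity on the span of $E_l,\dots,E_M$ and $e_0$, and $\hat\mu_l$ is orthogonal to this span. The projections of $\tilde\mu_t$ and $v_tg_t$ onto it therefore agree. The best action in $E_l$ has score at least $v_te^{-l\epsilon}a$. Every action in a later block, and the action along $e_0$, has a strictly smaller score. This completes the induction.

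With probability at least $1/4$, this event holds and the policy uses at most $M$ batches. The only rewarding action is then never played, so the regret is $Te^{-(M+1)\epsilon}$. Finally, $k\ge d/(2M)$ and $\Lambda\ge\min\{\log N,k\}/3$ give $\epsilon\le C(L/\log N+\sqrt{ML/d})$. ∎

## C Thompson Sampling with Static Batches

### C.1 Proof of Theorem 6.1

Let $\theta=1/(440\Gamma)$. The number of batches is $O(L/\theta)$. Put $w_l=\min\{b_l,(1+\theta)^{l-1}\}$. Then $w_1=1$, $b_l/2\le w_l\le b_l$, and $w_l-w_{l-1}\le\theta w_l$ for $l\ge2$.

Work on the event $\mathcal E$. Summation by parts and (6) give
$$\sum_lw_l(W_l-W_{l+1})\le W_1+\theta\sum_lw_lW_l\le W_1+\theta\sum_lw_l(2\rho_l+\zeta).$$
By (4), $\gamma_l\le\Gamma$. Multiplying (7) by $w_l$ and summing, we obtain
$$\sum_lw_l\rho_l\le CR+110\Gamma W_1+\frac12\sum_lw_l\rho_l+10\zeta T .$$
By (F1), $\Gamma W_1\le C(L+\sqrt{dL})v\sqrt D\le CR$. Hence $\sum_lb_l\rho_l\le CR$, and (6) gives $\sum_lb_l\Delta_l\le CR$. The complement of $\mathcal E$ contributes at most $4$ to the regret. ∎

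### C.2 Proof of Theorem 6.2

We start with a lower bound on the norm of a Gaussian vector.

**Lemma C.1.** *Let $V\succ0$, let $E$ be a subspace of dimension $k\ge CL$, and let $V_E$ be the compression of $V$ to $E$. If $z$ is the projection onto $E$ of a Gaussian vector with covariance $v^2V^{-1}$ and any mean, then*
$$\Pr\Big(\|z\|<\frac{vk}{3\sqrt{\operatorname{tr}V_E}}\Big)\le T^{-3}.$$

*Proof.* By the Schur complement formula, the covariance of $z$ is at least $v^2V_E^{-1}$. By Anderson's inequality, adding an independent vector to a centered Gaussian cannot increase the probability of a centered ball. So we may assume $z\sim\mathcal N(0,v^2V_E^{-1})$. At least $k/2$ eigenvalues of $V_E$ are at most $2\operatorname{tr}V_E/k$. A chi-square variable with at least $k/2$ degrees of freedom exceeds $k/4$ except with probability $e^{-ck}$. When it does, $\|z\|^2\ge v^2k^2/(8\operatorname{tr}V_E)$. ∎

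We may assume that $M\le\sqrt d$ and that $d\ge(C_0KL)^{C_0}$ for a large constant $C_0$. Otherwise the conclusion is immediate for suitable $c$ and $C$. Taking the exponent in $T\ge d^C$ large enough, each of the finitely many fixed polynomials in $d,K,L$ below is at most $T^{0.01}$.

All instances have noiseless rewards and $\mu=e_0$, a unit vector. We write $\tilde\mu_{t,0}=\langle\tilde\mu_t,e_0\rangle$. By hypothesis, the regret on every instance is at most $Kvd\sqrt T$.

**Step 1: the last three batches start late.** Fix $0\le l<M$. Let the action set consist of the unit sphere of $e_0^\perp$ and the point $\beta e_0$, where
$$\beta=\min\Big\{1,\frac{v(d-1)}{4\sqrt{d+t_l}}\Big\}.$$
The Gram matrix is block diagonal, and $\langle\hat\mu_{l+1},e_0\rangle\le1$. In each round of batch $l+1$, the point $\beta e_0$ therefore scores at most $\beta$ with probability at least $1/2$. By Lemma C.1, the best point of the sphere scores more than $\beta$ with probability at least $1-T^{-3}$.

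It follows that $b_{l+1}\beta/4\le Kvd\sqrt T$, and so $t_{l+1}\le CK\sqrt T\,(vd+\sqrt{t_l})$. Applying this three times, starting from $t_M=T$, shows that $M\ge4$ and
$$t^*:=t_{M-3}\ge T/(CK)^{14}. \tag{8}$$

**Step 2: the base instance.** Let $E,E'$ be orthogonal subspaces of $e_0^\perp$, each of dimension $k=\lfloor(d-1)/2\rfloor$. Let $\Pi$ be the projection onto $E$. Choose a large constant $C_1$, then a larger constant $C_2$, and set
$$r=C_1\sqrt{L/k}\le\frac18,\qquad Q=C_2\sqrt L,\qquad\alpha=\frac{3Qv\sqrt k}{r\sqrt{t^*}}\le T^{-0.49}.$$
In each round, draw independent uniform unit vectors $w,w_1,\dots,w_{\lceil12L\rceil}$ in $E$. With probability $1/3$ each, the action set is $\{e_0\}$, or $\{rw\}$, or the *main* set
$$\{x\in E:\|x\|=r\}\ \cup\ \{\alpha e_0+w_i/2:\ 1\le i\le\lceil12L\rceil\}.$$
We call its two parts the *sphere* and the *probes*. The probes are optimal.

Let $P_l$ be the number of probes played in the first $l$ batches, and put
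$$\lambda_l=(t_lr^2+P_l)/k,\qquad\sigma_l=v/\sqrt{\lambda_l}.$$
The sequence $\sigma_l$ is decreasing, with $\sigma_0=\infty$. Write $z_t=\Pi\tilde\mu_t$. In a main round, the best score on the sphere is $r\|z_t\|$. The best score of a probe is $\alpha\tilde\mu_{t,0}+\psi_t$, where $\psi_t=\max_i\langle w_i,z_t\rangle/2$.

We claim that, with probability at least $2/3$, the following hold for all $l$ and all rounds $t$ of batch $l+1$.

**(a)** If the round is main, then $s_t:=\max_i\langle w_i,z_t\rangle/\|z_t\|$ lies in $[1/(2\sqrt k),\,r]$.

**(b)** $\|z_t\|\ge vk/(3\sqrt{k+k\lambda_l})$ and $\|V_{l+1}^{1/2}(\tilde\mu_t-\mu)\|\le3v\sqrt d$.

**(c)** The projection $g'_t$ of $g_t$ onto $E'$ satisfies $\big|\|g_t'\|/\sqrt k-1\big|\le r$.

**(d)** If $b_{l+1}\ge\sqrt T$, at least a quarter of the rounds of the batch are main.

**(e)** If $t_l\ge T^{2/3}$, then $V_{l+1}\succeq c\,(t_le_0e_0^\top+\lambda_l\Pi)$.

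For (a), given $z_t$, each normalized inner product independently exceeds $1/(2\sqrt k)$ with probability at least $1/4$, because $k$ is large. It exceeds $r$ with probability at most $T^{-5}$. Item (b) follows from Lemma C.1, the bound $\|g_t\|\le2\sqrt d$, and the noiseless identity $\hat\mu_{l+1}-\mu=-V_{l+1}^{-1}\mu$. Items (c) and (d) follow from Gaussian concentration and Hoeffding's inequality.

For (e), consider a main round that satisfies (a) and plays a probe. Condition on the past, on $g_t$, and on all the $\langle w_i,z_t\rangle$. This information determines which probe is played. The vector $w_i$ of that probe equals $s_tz_t/\|z_t\|+\sqrt{1-s_t^2}\,w'$, where $w'$ is a uniform unit vector in $E\cap z_t^\perp$. Its conditional second moment is thus at least $\Pi/(4k)$. Moreover, the probe $x$ satisfies $xx^\top\succeq w_iw_i^\top/8-\alpha^2e_0e_0^\top$.

Apply the Azuma–Hoeffding inequality entrywise to the sum of these matrices $w_iw_i^\top$, and to the contributions of the two singleton sets. With probability at least $1-1/T$, all deviations have operator norm at most $\delta=Cd\sqrt{TL}$. On this event and (a),
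$$V_{l+1}\succeq\Big(\frac{t_l}3-\alpha^2t_l-\delta\Big)e_0e_0^\top+\Big(\frac{t_lr^2}{3k}+\frac{P_l}{32k}-2\delta\Big)\Pi .$$
This implies (e), and a union bound proves the claim. From now on we assume (a)–(e).

Consider a main round of batch $l+1$. If $t_l\ge T^{2/3}$, then (b) and (e) give $c\sqrt k\,\sigma_l\le\|z_t\|\le C\sqrt k\,\sigma_l$ and $|\tilde\mu_{t,0}-1|\le Cv\sqrt{d/t_l}$. Using (a) and taking $C_2$ large, we get
$$\sigma_l/Q\le\psi_t\le r\|z_t\|/2,\qquad r\|z_t\|\le Q\sigma_l,\qquad|\tilde\mu_{t,0}-1|\le1/d. \tag{9}$$
If $t_l<T^{2/3}$, then (a) and (b) give
$$r\|z_t\|\ge T^{-1/3},\qquad\psi_t\le r\|z_t\|/2,\qquad|\tilde\mu_{t,0}|\le4v\sqrt d. \tag{10}$$
Comparing the scores of the sphere and the probes yields two rules.

**(i)** If $t_l<T^{2/3}$ or $\sigma_l>2Q\alpha$, then batch $l+1$ plays no probe.

**(ii)** If $t_l\ge T^{2/3}$ and $\sigma_l<\alpha/(2Q)$, then every main round of batch $l+1$ plays a probe.

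**Step 3: an abrupt contraction.** Let $i$ be the first index with $\sigma_i\le2Q\alpha$, and let $l$ be the first with $\sigma_l<\alpha/(2Q)$. The definition of $\alpha$ gives $\sigma_{M-3}\le\alpha/(3Q)$, so $1\le i\le l\le M-3$.

By (i), $P_i=0$. Hence $\sigma_i=\frac{\alpha}{3Q}\sqrt{t^*/t_i}$, and so $t_i\ge t^*/(36Q^4)\ge T^{2/3}$. By monotonicity, each of the batches $i+1,\dots,M-1$ has length at least
$$b:=\frac{t^*}{36Q^4M}\ge\sqrt T .$$
By (ii) and (d), $P_{l+1}\ge b/4$. Since $M\le\sqrt d$ and $d\ge(C_0L)^{C_0}$,
$$\sigma_{l+1}\le2v\sqrt{k/b}=4Qr\sqrt M\,\alpha\le\alpha/Q^{10}.$$
On the other hand, $\sigma_{l-1}\ge\alpha/(2Q)\ge\alpha/Q^2$.

If $\sigma_l\le\alpha/Q^6$, set $(j,h)=(l,\alpha/Q^4)$. Otherwise set $(j,h)=(l+1,\alpha/Q^8)$. In both cases,
$$\sigma_{j-1}\ge Q^2h,\qquad\sigma_j\le h/Q^2,\qquad t_j\ge T^{2/3},\qquad b_{j+1}\ge b. \tag{11}$$
There are only two possible values of $h$. Fix one such that, with probability at least $1/3$, items (a)–(e) hold and (11) holds for some $j$.

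**Step 4: the trap.** Let $G=h/(4r)$, so that $G\ge2h$. Form a new instance by adding to every main set the *trap* actions
$$(\alpha+h-G)e_0+\frac{G}{v\sqrt k}\,y,\qquad y\in E',\ \|y\|=1 .$$
They lie in the unit ball, and each has regret $G-h\ge G/2$.

Run the two instances with the same random draws, and work on the event of probability at least $1/3$ from Step 3. The samples $\tilde\mu_t$ of the two runs agree until the end of the first batch in which a trap is played. The base run never explores $E'$, so until then the best score of a trap is
$$(\alpha+h-G)\tilde\mu_{t,0}+G\|g_t'\|/\sqrt k .$$

In a batch covered by (10), this score is at most $T^{-0.4}$, and the sphere beats it. In a batch covered by (9), item (c) and the bounds $Gr=h/4$ and $G/d\le h/4$ show that it lies in
$$[\alpha\tilde\mu_{t,0}+h/2,\ \ \alpha\tilde\mu_{t,0}+3h/2].$$
If such a batch is among the first $j$, then (9) and (11) give $\psi_t\ge Qh$, and a probe beats every trap. So no trap is played in the first $j$ batches.

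In batch $j+1$, (9) and (11) give $\psi_t\le r\|z_t\|\le h/Q<h/2$ and $\tilde\mu_{t,0}>0$. Every main round of that batch therefore plays a trap. By (d) and (8), the regret on the new instance is at least
$$\frac13\cdot\frac b4\cdot\frac G2\ \ge\ c\,\frac{t^*}{Q^4M}\cdot\frac{\alpha}{Q^8r}\ \ge\ c\,\frac{v\,d^{3/2}\sqrt T}{K^7L^7M}.$$
This regret is at most $Kvd\sqrt T$, so $M\ge c\sqrt d/(K^8L^7)$. ∎
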